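\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Qa}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm{comp}}}
\newcommand{\ASG}{A_{\mathrm{ASG}}}

\begin{document}
\title{A Short Proof That Minimizing the Expected Cost until Success
Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a robot that walks on a weighted graph, whose nodes succeed
independently with known probabilities, and stops at its first success.
Muralidharan and Mostofi proved that the decision version of minimizing
its expected travel cost is NP-complete, with or without a node where
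success is certain. Their proof chains two reductions, the second of which
needs an exchange argument on optimal paths. In this paper, we read both
hardness statements, and the one for simple paths, from a single exact
formula for the cost of a path. We also shorten the proof that their
log-linear planner becomes $\epsilon$-suboptimal as the running time tends
to infinity and then the temperature to zero. Their value of $\epsilon$
holds on the shortest-path completion of the graph. On general graphs it
can fail, and we give a corrected value.
\end{abstract}

\section{Introduction}
Consider a rover that needs one sample of a mineral and knows the chance of
finding it at each of several sites. It pays for travel only until it has
the sample, so a good route must balance nearby sites against promising
ones. Muralidharan and Mostofi \cite{mm} formalized this as the
Min-Exp-Cost-Path problem. Their main theorem is that it is NP-complete
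\cite[Theorem~1 and Corollary~1]{mm}. They first reduce Hamiltonian path to
a variant with no terminal node, i.e., no node of certain success. They
then attach a terminal node at a cost that depends on the diameter and the
least positive probability. An exchange argument shows that every optimal
path must visit all nodes of positive probability before going there
\cite[Lemma~3]{mm}.

Several neighboring search models are also known to be hard. For instance,
Aumann et al.\ \cite{aumann} study physical search with random prices. As
we recall it, their reduction also starts from Hamiltonian path, with a
fair coin at each site and a failure price that grows with the instance.
Guillet et al.\ \cite{guillet} reduce the metric traveling salesman problem
to a search for charging stations with a failure penalty. Teller et al.\
\cite{teller} prove hardness of minimizing an average search time, and van
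Ee and Sitters \cite{ee} prove it for multi-target search even on trees, a
restriction that we do not address. Badenbroek et al.\ \cite{bad} detect
Hamiltonian paths by a geometric series in a reconnaissance problem. Lyu et
al.\ \cite{lyu} obtain hardness at once by setting all probabilities to
zero, but their problem requires a visit to every node. Here no visit to a
node of probability zero is required, so that choice gives an easy
instance.

\textbf{Statement of contribution:}
We prove the NP-completeness theorem of \cite{mm} with no reduction between
the two variants and no analysis of optimal paths. We keep from the works
above the idea of testing for a Hamiltonian path with equal probabilities
and a geometric series. Indeed, for the variant with no terminal node, our
instance is essentially that of \cite{mm}. What we add is that, with fair
coins, unit edges and an exit of cost $3$, \emph{every} path to the
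terminal node costs exactly
\[
1+2^{-(\text{number of sites visited})}+(\text{a charge for revisits}).
\]
Hardness of Min-Exp-Cost-Path is then immediate. The only outside result
that we use is the NP-completeness of Hamiltonian path.

We also reprove the guarantee for the log-linear planner
\cite[Theorem~2 and Lemma~7]{mm}. Our proof needs neither a classification
of states nor a convergence theorem for Markov chains. One constant in that
guarantee has to be corrected on general graphs.

Section~\ref{sec:form} sets up the problems and Section~\ref{sec:np} proves
the main theorem. Section~\ref{sec:ll} treats the planner, and the Appendix
shows why the constant must change.

\section{Problem Formulation}\label{sec:form}
In this section, we recall the model of \cite{mm}. Let
$\G=(\V,\mathcal{E})$ be a finite connected undirected graph with edge
costs $l_{uv}>0$ and a starting node $v_s$. Each node $v$ is successful
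with probability $p_v\in[0,1]$, independently of the others and once and
for all. The nodes of $T=\{v:p_v=1\}$ are called \emph{terminal}. A path
may repeat nodes, and it is \emph{simple} if it does not.

The robot follows a path $\Pa=(v_1,\dots,v_m)$ until it meets a successful
node or the path ends. It crosses the $i$th edge exactly when all nodes of
the set $S_i=\{v_1,\dots,v_i\}$ fail. Its expected cost is therefore
\begin{equation}\label{eq:cost}
C(\Pa)=\sum_{i=1}^{m-1}\Big[\prod_{v\in S_i}(1-p_v)\Big]l_{v_iv_{i+1}}.
\end{equation}
All terms after the first terminal node vanish, so we always cut a path
there.

\begin{definition}[Decision problems]\label{def:dec}
Given rational data and a rational budget $B$, written in binary, decide
whether some feasible path from $v_s$ has $C(\Pa)\le B$.
\begin{itemize}
\item In \emph{Min-Exp-Cost-Path}, $T\ne\emptyset$ and a feasible path is
one that ends in $T$.
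\item In \emph{Min-Exp-Cost-Simple-Path}, it must also be simple.
\item In \emph{Min-Exp-Cost-Path-NT}, $T=\emptyset$ and a feasible path is
one that visits every $v$ with $p_v>0$.
\end{itemize}
\end{definition}

\section{Computational Complexity}\label{sec:np}
In this section, we prove the main theorem. We then record a lemma on
simple paths that is needed only for the planner.

\subsection{NP-completeness}
We use the fact that it is NP-complete to decide whether an undirected
graph has a Hamiltonian path \cite[Problem GT39]{gj}.

\begin{theorem}\label{thm:np}
The three problems of Definition~\ref{def:dec} are NP-complete.
\end{theorem}

\begin{IEEEproof}
\emph{Hardness.} Given a graph $\mathcal H$, form $\G$ by adding a node
$v_s$ adjacent to all its nodes. Then $\G$ is connected, and it has a
Hamiltonian path from $v_s$ if and only if $\mathcal H$ has a Hamiltonian
path. Give each of the $n$ nodes of $\G$ probability $1/2$, and each edge
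cost $1$.

Let $\Pa=(v_1,\dots,v_m)$ be any path of $\G$ from $v_s$, with $d$ distinct
nodes. At the first visits, $|S_i|$ takes the values $1,\dots,d$ once each.
Hence
\[
\sum_{i=1}^{m}2^{-|S_i|}=1-2^{-d}+R,
\]
where $R\ge0$ collects the terms of the revisits and vanishes exactly when
$\Pa$ is simple. Dropping the last term gives
\begin{equation}\label{eq:nt}
C(\Pa)=1-2\cdot2^{-d}+R.
\end{equation}
In Min-Exp-Cost-Path-NT, feasibility means $d=n$. So a feasible path meets
the budget $1-2\cdot2^{-n}$ exactly when it is Hamiltonian.

For the other two problems, join a terminal node $v_t$ to every node of
$\G$ at cost $3$. A feasible path has the form $(\Pa,v_t)$, and its last
edge adds $3\cdot2^{-d}$ to \eqref{eq:nt}:
\begin{equation}\label{eq:t}
C(\Pa,v_t)=1+2^{-d}+R.
\end{equation}
This meets the budget $1+2^{-n}$ exactly when $d=n$ and $R=0$, i.e., when
$\Pa$ is Hamiltonian. In that case $(\Pa,v_t)$ is also simple. The budgets
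have $O(n)$ bits, so the reductions take polynomial time.

\emph{Membership in NP.} In any yes-instance, take a witness with the
fewest edges. No pair $(v_i,S_i)$ repeats. Otherwise, deleting the stretch
in between would preserve feasibility and only remove terms from
\eqref{eq:cost}. The nested sets $S_i$ take at most $|\V|$ values, so
$m\le|\V|^2$, and \eqref{eq:cost} can be evaluated exactly in polynomial
time.
\end{IEEEproof}

\begin{remark}
An exit of cost $L$ turns \eqref{eq:t} into $1+(L-2)2^{-d}+R$, so $3$ is
the least integer that works. It is too small to force optimal paths to
visit every node, which is the property that \cite[Lemma~3]{mm} arranges.
For instance, if $\mathcal H$ consists of two isolated nodes, the optimum
is $5/4$, while visiting both costs at least $11/8$. Formula \eqref{eq:t}
shows that no such forcing is needed.
\end{remark}

\begin{remark}
Since paths may repeat nodes, membership in NP requires a bound on the
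length of a witness, which \cite{mm} leaves implicit. Deleting idle cycles
is the standard way to obtain one; see, e.g., \cite[Theorem~1]{bad}.
\end{remark}

\subsection{Simple Paths in the Complete Graph}
Let $\Gc$ be the complete graph on $\V$ whose edge costs are the
shortest-path distances of $\G$. For a path $\Pa$ of $\G$, let $\Pa^-$ be
the simple path of $\Gc$ that lists its nodes in order of first visit. For
a path $\Qa$ of $\Gc$, let $\Qa^+$ be obtained by replacing each edge with
a shortest path of $\G$. Both operations preserve the property of ending in
$T$. They are familiar from the traveling salesman problem, and are
analyzed algebraically in \cite[Lemma~5]{mm}; see also
\cite[Proposition~6]{lyu}. It is quicker to compare the paths outcome by
outcome.

\begin{lemma}\label{lem:comp}
$C(\Pa^-)\le C(\Pa)$ and $C(\Qa^+)\le C(\Qa)$.
\end{lemma}

\begin{IEEEproof}
Fix the set of successful nodes. If the robot on $\Pa^-$ stops at $u$, then
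the robot on $\Pa$ continues at least until its first visit to $u$. Between
consecutive first visits it pays at least the shortest-path distance, so it
pays at least as much in total. Next, each entry of $\Qa$ occurs on $\Qa^+$
at the same accumulated cost, and the inserted nodes can only cause an
earlier stop. Now take expectations.
\end{IEEEproof}

\section{Asymptotic $\epsilon$-suboptimality of the Log-linear Planner}
\label{sec:ll}
In this section, we describe the planner of \cite{mm} and prove its
guarantee. Assume $T\neq\emptyset$, and let $\V'=\V\setminus T$ and
$N=|\V'|$. We take $v_s\in\V'$, since otherwise there is nothing to plan.

\subsection{Log-linear Learning}
A \emph{profile} $\mu$ gives each $v\in\V'$ a pointer $\mu_v$, which is
either a neighbor of $v$ or null. If the pointers lead from $v$ to $T$,
they trace a simple path, whose expected cost we denote by $C_v(\mu)$.
Otherwise, $C_v(\mu)=\infty$. Let $\ASG$ be the set of profiles in which
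every node leads to $T$.

Let $U_v$ be the set of nodes that lead to $v$, including $v$ itself. Call
a neighbor of $v$ \emph{admissible} if it lies in $T$ or leads to $T$
without meeting $v$. Neither notion depends on $\mu_v$. Fix $\epsilon'>0$,
put $\alpha_{v_s}=1$ and $\alpha_u=\epsilon'$ for $u\ne v_s$, and define
\[
\mathcal J_v(\mu)=\sum_{u\in U_v}\alpha_uC_u(\mu),\qquad
\phi(\mu)=\sum_{u\in\V'}\alpha_uC_u(\mu).
\]

At temperature $\tau>0$, a step of the planner selects $v\in\V'$ uniformly.
It points $v$ to an admissible neighbor $u$, drawn with probability
proportional to $e^{-\mathcal J_v(u,\mu_{-v})/\tau}$, where $\mu_{-v}$
denotes the other pointers. These weights are positive, because every node
of $U_v$ then leads to $T$. If no neighbor is admissible, the pointer
becomes null. Let $\mu(k)$ be the profile after $k$ steps. In \cite{mm} all
pointers start as null; we allow any $\mu(0)$.

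\subsection{Convergence}
Let $C^*$ be the least expected cost of a simple path from $v_s$ to $T$,
and let $\Lambda$ be the largest total edge cost of a simple path of $\G$.

\begin{theorem}\label{thm:ll}
The planner satisfies
\[
\lim_{\tau\to0}\ \liminf_{k\to\infty}\
\Pr\big(\mu(k)\text{ minimizes }\phi\big)=1,
\]
and every minimizer $\mu^*$ has
$C_{v_s}(\mu^*)\le C^*+\epsilon'N\Lambda$. Thus, for any $\epsilon>0$, the
choice $\epsilon'=\epsilon/(N\Lambda)$ makes it asymptotically
$\epsilon$-suboptimal for Min-Exp-Cost-Simple-Path.
\end{theorem}

\begin{IEEEproof}
Define a profile $\nu$ by pointing along an optimal simple path, and
pointing every other node of $\V'$ to a neighbor that is fewer edges away
from $T$. Then $\nu\in\ASG$. So any minimizer $\mu^*$ lies in $\ASG$, and
\begin{equation}\label{eq:eps}
C_{v_s}(\mu^*)\le\phi(\mu^*)\le\phi(\nu)
\le C^*+\epsilon'N\max_vC_v(\nu).
\end{equation}
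The maximum is at most $\Lambda$. It remains to show that the planner
reaches $\mu^*$, and that at any later time it is unlikely to be at a worse
profile.

As in \cite{mm}, order $\V'$ by the number of steps to $T$ under $\mu^*$.
If the nodes are selected in this order, each $v$ can adopt $\mu^*_v$,
because the path from $\mu^*_v$ is already in place and avoids $v$. There
are finitely many profiles, so from any of them the planner reaches $\mu^*$
in $N$ steps with probability at least some $\delta=\delta(\tau)>0$.

Next, put $w=e^{-(\phi-\phi(\mu^*))/\tau}$, which is $1$ at $\mu^*$ and $0$
outside $\ASG$. For a fixed $v$, divide $\ASG$ into classes of profiles
that agree off $v$. The members of a class correspond exactly to the
admissible choices at $v$. On a class, $\phi-\mathcal J_v$ is constant,
since it involves only paths that avoid $v$. An update of $v$ therefore
redistributes the mass of each class in proportion to $w$, and so leaves
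the measure $w$ unchanged. Consequently, a distribution that is pointwise
at most $w$ remains so after every step. The point mass at $\mu^*$ is such
a distribution.

Conditioning on the time of the first visit to $\mu^*$ now gives, for every
profile $\mu$,
\[
\Pr\big(\mu(k)=\mu\big)\le(1-\delta)^{\lfloor k/N\rfloor}+w(\mu).
\]
The first term vanishes as $k\to\infty$. If $\mu$ is not a minimizer, the
second vanishes as $\tau\to0$. Summing over these finitely many $\mu$
completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:ll}
Let $D$ be the largest shortest-path distance in $\G$. Run the planner on
$\Gc$ and return $\Qa^+$, where $\Qa$ is the path traced from $v_s$. In the
limit of Theorem~\ref{thm:ll}, the result is within $\epsilon=\epsilon'ND$
of the optimum of Min-Exp-Cost-Path on $\G$.
\end{corollary}

\begin{IEEEproof}
In $\Gc$, a node that points directly to $T$ has expected cost at most $D$.
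Under $\nu$, all nodes off the optimal path do so. A node $v$ on that path
also has $C_v(\nu)\le D$. Indeed, the robot reaches $v$ with positive
probability, so otherwise going directly from $v$ to $T$ would improve the
path. Now let $\Qa$ come from a minimizer of $\phi$. By \eqref{eq:eps} and
Lemma~\ref{lem:comp}, every feasible path $\Pa$ of $\G$ satisfies
$C(\Qa^+)\le C(\Qa)\le C(\Pa^-)+\epsilon\le C(\Pa)+\epsilon$.
\end{IEEEproof}

\begin{remark}
In \cite{mm}, the value $\epsilon=\epsilon'ND$ is asserted for simple paths
on every graph. The Appendix shows that this is false, which is why
Theorem~\ref{thm:ll} has $\Lambda$ in place of $D$. The conclusion that
every $\epsilon>0$ can be achieved is unaffected.
\end{remark}

\section{Conclusions and Future Work}
In this paper, we obtained the hardness of all three versions of
Min-Exp-Cost-Path from one geometric sum. We also derived the guarantee for
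the log-linear planner from a single visit to a minimizer of $\phi$. The
gap in our reduction is exponentially small, so it does not rule out
approximation within a constant factor. Likewise, our bound on the
planner's running time depends on $\delta$, which can be exponentially
small. It would be useful to identify graphs on which the planner is
provably fast.

\appendix[The Diameter Bound on General Graphs]
Take the path $(u_1,\dots,u_{20},v_t)$ and join $v_s$ to every $u_i$. Give
all edges cost $1$. Let $p_{u_1}=39/40$ and $p_{v_t}=1$, and let all other
probabilities be $0$. Then $N=21$ and $D=3$. Set $\epsilon'=1/200$.

The simple paths from $v_s$ to $v_t$ are $(v_s,u_i,\dots,u_{20},v_t)$.
Their expected cost is $3/2$ for $i=1$, and at least $2$ otherwise. Only
one profile traces the optimal path, and it has
\[
\phi\ge\tfrac32+\tfrac{1}{200}(1+2+\dots+19)=2.45.
\]
The profile with $v_s\to u_{20}\to v_t$, and with every other $u_i$
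pointing to $v_s$, has $\phi\le2+60/200=2.3$. Hence every minimizer of
$\phi$ misses the optimum by at least $1/2$, whereas $\epsilon'ND=0.315$.

\section*{Attribution for Section~\ref{sec:ll}}
The potential $\phi$, the comparison with an optimal profile in
\eqref{eq:eps}, and the order of updates come from \cite{mm}. The
invariance of $w$ is the classical property of the Gibbs sampler and of
log-linear learning \cite{geman,blume}, and bounding a distribution by an
invariant measure is a standard device. Our contribution there is only to
combine these into a shorter argument and to correct the constant.
\end{document}
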